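# A Sharp Limit on Polynomial-Time Error Bounds for Robust Approximate Simulation under Impulse Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust approximate simulation bounds the output error between a disturbed concrete system and the abstract model used for planning. For linear systems hit by impulses at least $T$ apart, Kurtz, Wensing and Lin derive such a bound from a quadratic simulation function. We determine how close any efficient method can come to the true worst-case Euclidean error when the state and output dimensions are unrestricted. Let $\omega$ be the norm of the closed-loop matrix in the metric of the simulation function. Unless P = NP, the best ratio achievable in polynomial time is $(1+o(1))\sqrt{\omega T/\pi}$ as $\omega T\to\infty$. If the impulses enter through a fixed number $q$ of channels, it is $(1+o(1))\sqrt{q\omega T/(2\pi\ln\omega T)}$. Bounds may carry an additive tolerance, and running time may be polynomial in the inverse tolerance and in the decay time measured in dwell times. The lower bound holds for controllable plants and survives any redesign of the interface. Semidefinite programming attains the matching upper bound.

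## I. Introduction

### A. Motivation

A hierarchical controller plans on a simple model and relies on an interface to keep the real system near the plan. Approximate simulation [1] supplies the margin that the planner must leave around obstacles. Any slack in this margin discards safe plans.

Kurtz, Wensing and Lin [2] extended the framework to bounded disturbances and to impulses separated by a minimum dwell time $T$. One quadratic function serves for both models. It is natural to hope that richer certificates, such as sums of squares or clock-dependent functions, would make both margins tight up to a constant factor.

For bounded disturbances, a known relaxation indeed loses only $\sqrt{\pi/2}$. The same is true for impulses of known period. We show that impulses of unknown timing behave differently. A closed loop of bandwidth $\omega$ has $\omega T/\pi$ Nyquist samples in each dwell time. If P ≠ NP, the square root of this number is, asymptotically, exactly the factor that a polynomial-time bound must lose in the worst case.

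The result concerns large systems. The hard instances are lightly damped and have many outputs, and Section IV explains why a fixed number of outputs is easy.

### B. Related Work

The framework of [2] has been extended to piecewise affine systems [3]. Convex conditions that exploit dwell-time information are developed in [4], [5]. These papers provide certificates, whereas our question concerns the limits of all efficient certificates.

The closest result in control is that of Li and Zhou [6] on the peak of $\|e^{At}\|$, which corresponds to a single impulse. For $n\ge2$ states, they show that the best quadratic bound loses a worst-case factor $2(n-1)$. They also show that upper approximation within $n^{1/2-\varepsilon}$ is NP-hard when time is measured against bit length alone. We allow time polynomial in the ratio of bandwidth to decay rate, so a single impulse can be handled by gridding. Our obstruction comes from the joint timing of many impulses.

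Semidefinite relaxation with Gaussian rounding gives the factor $\sqrt{\pi/2}$ mentioned above [7], [8]. Briët, Regev and Saket [9], building on [10], proved this factor optimal for operator norms from $\ell_2$ to $\ell_1$; see also [11]. Their general theorem already rules out constant factors for norms from $\ell_2$ to $\ell_1(\ell_\infty)$. We use their reduction and adapt their central limit argument. We also use Dvoretzky–Rogers selection [12] and a sampling kernel of the type in [13].

The new ingredients are a realization of the hard instances by linear dynamics at the Nyquist rate, and an algorithm that matches it under a sliding dwell-time constraint. We know of no earlier approximation threshold for this disturbance model.

Section II sets up the problem. Section III proves the lower and upper bounds. Section IV gives an example, and Section V concludes.

## II. Background

### A. Robust Approximate Simulation under Impulses

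Consider
$$\Sigma_i:\quad \dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^m,\qquad i=1,2.$$
At unknown times at least $T$ apart, the state of the concrete system $\Sigma_1$ jumps by $Ew$. The vector $w$ may change from jump to jump and satisfies $\|w\|\le1$. The model of [2] is $E=b_{\max}I$. Unmarked norms are Euclidean or spectral.

Suppose that $PA_2=A_1P+B_1Q$ and $C_2=C_1P$, and use the interface
$$u_1=Ru_2+Qx_2+K(x_1-Px_2).\tag{1}$$
Put $A=A_1+B_1K$, $C=C_1$ and $e=x_1-Px_2$. Between jumps,
$$\dot e=Ae+(B_1R-PB_2)u_2,\qquad y_1-y_2=Ce.$$
The simulation function of [1], [2] is $\sqrt{e^\top Me}$, where $M\succ0$ and $\lambda>0$ satisfy
$$M\succeq C^\top C,\qquad A^\top M+MA\preceq-2\lambda M.\tag{2}$$
Define
$$h(t)=Ce^{At}E,\qquad \beta=\|M^{1/2}E\|,\qquad \omega=\|M^{1/2}AM^{-1/2}\|.$$
We call $\omega$ the bandwidth.

Let $W$ be the worst output error caused by the impulses, that is, with $e(0)=0$ and $u_2=0$. Call a set *$T$-separated* if distinct elements differ by at least $T$. The ages of past impulses form such a set, so
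$$W=\max_{\|c\|\le1}\ \sup_S\ \sum_{s\in S}\|h(s)^\top c\|,\tag{3}$$
where $S$ ranges over finite $T$-separated subsets of $[0,\infty)$. By (2), $\|h(t)\|\le\beta e^{-\lambda t}$, and hence
$$W\le\frac{\beta}{1-e^{-\lambda T}}.\tag{4}$$

**Remark 1.** Theorem 6 of [2] has $\max\{1,1/(\lambda T)\}$ in place of $1/(1-e^{-\lambda T})$. The scalar system $A=-\lambda$, $C=E=M=1$ attains (4), so that constant needs correcting, by a factor of at most $e/(e-1)$.

### B. Efficient Error Bounds

**Definition 1.** An *instance* consists of rational data $(A,C,E,M,\lambda,T)$ satisfying (2) and a rational tolerance $\delta\in(0,1)$. Its *size* is its bit length plus $1/(\lambda T)+1/\delta$. For an integer $\Omega$ and $q\in\{1,2,\dots,\infty\}$, the class $\mathcal I(\Omega,q)$ contains the instances in which $\omega T\le\Omega$ and $E$ has at most $q$ columns.

**Definition 2.** A *$\rho$-certifier* for a class is an algorithm that runs in time polynomial in the size and returns a number $U$ with
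$$W\le U\le\rho W+\delta\beta.$$

Throughout, $o(1)$ refers to $\Omega\to\infty$ and is uniform in $q$ and in the instance.

We use one result from complexity theory.

**Lemma 1** (Briët, Regev and Saket [9]). *For every $\xi\in(0,1)$ there are an integer $k$ and a polynomial-time map from Boolean formulas to finite sets $V$ and rational subspaces $\mathcal H\subseteq(\mathbb R^k)^V$ with the following properties.*

- *If the formula is satisfiable, some $a\in\mathcal H$ has every block $a_v$ equal to a standard basis vector.*
- *Otherwise, every $a\in\mathcal H$ satisfies $\sum_v\|a_v\|_\infty\le\xi\sqrt{|V|}\,\|a\|$.*

This is the real case of the reduction in [9, Section 3.1], applied to the identity map from $\ell_2^k$ to $\ell_\infty^k$. See Theorem 2.1, the proof of Lemma 3.2, and Lemma 3.3 there. Their hypotheses hold because $\|a\|_\infty\le\|a\|_4\le\|a\|_2$.

## III. Main Results

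### A. A Lower Bound for Every Method and Every Interface

We encode each block $a_v$ as a family of bandlimited signals, each slightly shorter than one dwell time. A basis vector produces spikes, which a well-timed impulse can exploit. A spread vector produces noise of the same mean energy and a much lower peak.

Fix a finite $q$ and a large $\Omega$. Let $L$ be the largest fourth power such that
$$\pi L(1+3\eta)^2\le\Omega,\qquad \eta=L^{-1/4}.$$
Then $L=(1+o(1))\Omega/\pi$. For odd $N>3L$, put $\Delta=2\pi/N$, $N'=\lceil\eta N\rceil$ and
$$\psi(t)=\frac{\sin(Nt/2)}{N\sin(t/2)}\left(\frac{\sin(N't/2)}{N'\sin(t/2)}\right)^2,\qquad \Psi(t)=\big(\psi(t-j\Delta)\big)_{j=1}^L.$$
The function $\psi$ is a trigonometric polynomial of degree $D\le N/2+\eta N$. It equals $1$ at $0$ and vanishes at the other multiples of $\Delta$ modulo $2\pi$.

Let $d(t)$ be the distance modulo $2\pi$ from $t$ to $[\Delta,L\Delta]$, in units of $\Delta$. By Parseval's identity, the squares of the $N$ translates of the first factor of $\psi$ sum to one. Since $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$, we obtain
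$$\|\Psi(t)\|\le\min\{1,(2\eta\,d(t))^{-2}\}.\tag{5}$$
Call the arc $\{t:d(t)\le\eta L\}$ the *core*. Outside it, $\|\Psi(t)\|\le1/(4L)$. For $Y\in\mathbb R^{q\times L}$, define
$$\|Y\|_*=\max_t\|Y\Psi(t)\|\le\|Y\|_F.$$
Let $\Xi$ be the set of $2qL$ matrices in $\mathbb R^{q\times L}$ that have one entry $\pm1$ and all others zero.

**Lemma 2.** *There are $\tau\ge L^{-1/2}$ and $\zeta\in(0,1)$, depending only on $L$ and $q$, with*
$$\tau=(1+o(1))\frac{1+\sqrt{2\ln L/q}}{\sqrt L},$$
*such that the following holds. For all $N$ as above, all $k$, all $a\in\mathbb R^k$, and independent uniform $Z_1,\dots,Z_k\in\Xi$,*
$$\mathbb E\Big\|\sum_ia_iZ_i\Big\|_*\le\tau\|a\|+\|a\|_\infty/\zeta.$$

*Proof.* By Bernstein's inequality, $t\mapsto Y\Psi(t)$ has Lipschitz constant at most $N\|Y\|_*$. Take a grid $\Gamma$ of mesh $1/(N\ln L)$ on the core. It has $O(L\ln L)$ points, and
$$(1-1/\ln L)\|Y\|_*\le\max_{t\in\Gamma}\|Y\Psi(t)\|+\|Y\|_F/L.$$

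Let $G$ be a standard Gaussian $q\times L$ matrix. Each $\|G\Psi(t)\|$ is a 1-Lipschitz function of $G$ with mean at most $\sqrt q$. By Gaussian concentration, the expected maximum over $\Gamma$ is at most $\sqrt q+\sqrt{2\ln|\Gamma|}$. Also $\mathbb E\|G\|_F\le\sqrt{qL}$. Therefore
$$\mathbb E\|G\|_*/\sqrt{qL}\le\tau-1/L$$
for some $\tau$ of the stated form, independent of $N$.

Along any sequence of unit vectors with $\|a\|_\infty\to0$, Lindeberg's theorem shows that $\sum_i a_iZ_i$ converges in law to $G/\sqrt{qL}$. The second moments are bounded, so convergence also holds in the Wasserstein-1 distance for the Frobenius norm. Choose $\zeta$ so that this distance is at most $1/L$ whenever $\|a\|=1$ and $\|a\|_\infty\le\zeta$.

Since $\|\cdot\|_*$ is 1-Lipschitz, the claim follows when $\|a\|_\infty\le\zeta\|a\|$. In the remaining case,
$$\mathbb E\Big\|\sum_i a_iZ_i\Big\|_F\le\|a\|<\|a\|_\infty/\zeta.\qquad∎$$

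Now apply Lemma 1 with $\xi=\zeta/L$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Number the tuples $(v,Z_1,\dots,Z_k)\in V\times\Xi^k$ by $b=0,\dots,B-1$. The number $B$ is even and is a constant multiple of $|V|$. Set $N=3LB+1$ and choose a rational $T$ with
$$(1+2\eta)L\Delta<T<(1+3\eta)L\Delta.$$
Define a matrix-valued trigonometric polynomial $f$ by
$$f(t)^\top c=\sum_bY_b\,\Psi\big(t-(3b+1)L\Delta\big),\qquad Y_b=\sum_{i=1}^k(\Pi c)_{v,i}Z_i.$$
Let $W_0$ be the value of (3) for the response $e^{-t/L}f(t)$, and put
$$\Lambda=\frac{B}{\sqrt{|V|}\,(1-e^{-2\pi/L})}\ge1.$$

**Proposition 1.** *If the formula is satisfiable, then $W_0\ge e^{-2\pi/L}\Lambda$. Otherwise $W_0\le(\tau+3/L)\Lambda$.*

*Proof.* In the satisfiable case, take $c=a/\sqrt{|V|}$ with $a$ from Lemma 1. Each $Y_b$ has a single nonzero entry, of modulus $|V|^{-1/2}$, in some column $j_b$. Thus $\|f(s)^\top c\|=|V|^{-1/2}$ at all the times
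$$s=((3b+1)L+j_b)\Delta+2\pi l,\qquad l=0,1,\dots$$
These times are at least $2L\Delta\ge T$ apart. The damping factor in period $l$ is at least $e^{-2\pi(l+1)/L}$. Summing gives the first claim.

In the unsatisfiable case, fix $\|c\|\le1$ and a $T$-separated set $S\subset[0,2\pi)$. The translated core of block $b$ lies in $[0,2\pi)$ and is shorter than $T$, so it contains at most one point of $S$.

Group the other points by their nearest endpoint in the $2\pi$-periodic extension of the translated interval $[\Delta,L\Delta]$. There are at most four groups. Within a group, the $i$th closest point is at distance at least $i\eta L\Delta$. By (5), the norms of the translated $\Psi$ at these points sum to at most
$$4\sum_{i\ge1}(2i\eta^2L)^{-2}\le2/L.$$

Write $a=\Pi c$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\sum_{s\in S}\|f(s)^\top c\|
&\le\sum_b\big(\|Y_b\|_*+2\|Y_b\|_F/L\big)\\
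&\le\frac B{|V|}\sum_v\Big((\tau+2/L)\|a_v\|+\|a_v\|_\infty/\zeta\Big)\\
&\le\frac B{\sqrt{|V|}}(\tau+3/L).
\end{aligned}$$
Sum over the periods with weights $e^{-2\pi l/L}$. ∎

It remains to place this response in a controllable plant whose input cannot cancel it.

**Theorem 1.** *For all large $\Omega$ and all $q\in\{1,2,\dots,\infty\}$, there is a factor*
$$\rho_-=(1-o(1))\frac{\sqrt{\Omega/\pi}}{1+\sqrt{2\ln\Omega/q}}$$
*with the following property. From a Boolean formula one can construct in polynomial time a controllable $\Sigma_1$, a single integrator $\Sigma_2$, an interface (1), an associated instance in $\mathcal I(\Omega,q)$ of polynomial size, and a rational $\epsilon>0$, such that:*

1. *If the formula is unsatisfiable, then $W+\delta\beta\le\epsilon$.*
2. *If it is satisfiable, there is one admissible impulse sequence under which, with $x_1(0)=0$ and $x_2\equiv0$, every input $u_1$ yields $\sup_t\|y_1-y_2\|>\rho_-\epsilon$.*

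*For $q=\infty$ one can take $E=I$.*

*Proof.* Suppose first that $q$ is finite. With $\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, let
$$A_0=\big(\operatorname{diag}(0,\mathsf J,2\mathsf J,\dots,D\mathsf J)-I/L\big)\otimes I_q,\qquad E_0=(1,\ 1,0,\ \dots,\ 1,0)^\top\otimes I_q.$$
This pair is controllable, and $\|e^{A_0t}\|=e^{-t/L}$. If $C_0$ lists the real Fourier coefficients of $f$, then $C_0e^{A_0t}E_0=e^{-t/L}f(t)$.

For a small rational $\alpha>0$, compute a rational $\tilde C$ with $\|\tilde C-C_0\|\le\alpha$. Let $\Sigma_1$ have state $(z_0,z)$ and equations
$$\dot z_0=u_1,\qquad \dot z=A_0z+\alpha E_0z_0,\qquad y_1=(z_0,\tilde Cz),\qquad E=\begin{pmatrix}0\\E_0\end{pmatrix}.$$
Adding an input integrator preserves controllability. Let $\Sigma_2$ be $\dot x_2=u_2$, and take
$$P=\begin{pmatrix}I\\-\alpha A_0^{-1}E_0\end{pmatrix},\quad C_2=C_1P,\quad Q=0,\quad R=I,\quad K=(-I\ \ 0).$$
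If $\alpha\|E_0\|\le1/L$, then (2) holds with $M=\|C_1\|_F^2I$ and $\lambda=1/(2L)$. Moreover,
$$\omega\le D+2/L\le(1+3\eta)N/2,$$
so $\omega T\le\pi L(1+3\eta)^2\le\Omega$.

The dimensions and the numbers $\|C_1\|$, $\|E_0\|$, $\beta$ and $1/(\lambda T)$ are polynomially bounded. Also,
$$|W-W_0|\le\frac{\alpha\|E_0\|}{1-e^{-\lambda T}}.$$
We can therefore choose inverse-polynomial $\alpha$ and $\delta$ such that
$$|W-W_0|+\delta\beta\le1/L,\qquad \alpha L\|\tilde C\|\|E_0\|\le1/L.$$
Choose a rational $\epsilon$ between $(\tau+4/L)\Lambda$ and $(\tau+5/L)\Lambda$. Claim 1 follows from Proposition 1.

In the satisfiable case, some finite impulse sequence gives $\|\tilde Cz(t^*)\|\ge(1-8/L)\Lambda$ at some time $t^*$ when $z_0\equiv0$. Suppose that an input keeps $\|y_1\|\le\epsilon^*$ under this sequence. Then $\|z_0\|\le\epsilon^*$, so the input changes $\tilde Cz(t^*)$ by at most
$$\alpha L\|\tilde C\|\|E_0\|\epsilon^*\le\epsilon^*/L.$$
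Consequently,
$$\frac{\epsilon^*}{\epsilon}\ge\frac{1-8/L}{(1+1/L)(\tau+5/L)}=\frac{1-o(1)}{\tau}.$$
This proves claim 2.

For $q=\infty$, run the construction with $L$ channels and note that $\ln L/L\to0$. Replace $E$ by an invertible matrix $E'=(E\ \ \alpha E_\perp)$, where the columns of $E_\perp$ are suitable coordinate vectors. All earlier impulses remain admissible. The value $W$ increases by at most $\alpha\|C_1\|/(1-e^{-\lambda T})$, which the choice of $\alpha$ absorbs. Finally, use $E'^{-1}x_1$ as the state. This makes the impulse matrix the identity and preserves $W$, $\beta$ and $\omega$. ∎

Claim 2 covers nonlinear and dynamic interfaces, including those that know the impulses in advance.

### B. A Semidefinite Certificate

We now construct the matching bound. Auxiliary symbols from Section III-A are reused.

Let $\mathcal F_1,\dots,\mathcal F_J$ be nonempty compact families of matrices with $m$ rows, and let $r\ge1$ be an integer. Define $U(\mathcal F,r)$ as the infimum of $(\gamma+v_1)/2$ subject to
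$$\begin{gathered}
\begin{pmatrix}G_j&\Phi\\\Phi^\top&a_jI\end{pmatrix}\succeq0\quad(\Phi\in\mathcal F_j),\qquad \sum_jG_j\preceq\gamma I,\\
v_j\ge v_{j+1},\qquad v_j\ge a_j+v_{j+r}\qquad(1\le j\le J),
\end{gathered}\tag{6}$$
where $v_j=0$ for $j>J$. The family $\mathcal F_j$ will be the response on a cell of length $T/r$. The variables $v_j$ enforce the dwell time.

Put $\sigma_j(c)=\max_{\Phi\in\mathcal F_j}\|\Phi^\top c\|$. Let $\mathcal P_r$ be the convex hull of the indicator vectors of $r$-separated index sets. Interval matrices are totally unimodular, so $\mathcal P_r$ consists of all $p\ge0$ whose sum over any run of at most $r$ consecutive indices is at most one.

For a seminorm $\sigma$ on $\mathbb R^m$, define its 2-summing norm
$$\pi_2(\sigma)=\inf\{\|F\|_F:\ \sigma(x)\le\|Fx\|\text{ for all }x\}.$$
This quantity is monotone. It is also subadditive, because with $f_i=\|F_i\|_F>0$,
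$$(\|F_1x\|+\|F_2x\|)^2\le(f_1+f_2)\big(\|F_1x\|^2/f_1+\|F_2x\|^2/f_2\big).$$
Below, $g$ is a standard Gaussian vector. The singular value decomposition and concavity of the square root give
$$\|F\|_F\le\sqrt{\pi/2}\ \mathbb E\|Fg\|.\tag{7}$$

**Lemma 3.** *For $\|c\|\le1$ and every $r$-separated index set $S$, we have $\sum_{j\in S}\sigma_j(c)\le U(\mathcal F,r)$. Moreover,*
$$U(\mathcal F,r)=\sup_{X,p}\sum_j\sqrt{p_j}\ \pi_2(\sigma_j\circ X),\tag{8}$$
*where $p\in\mathcal P_r$ and $X$ is invertible with $\|X\|_F=1$. If all the families are singletons, then*
$$U(\mathcal F,1)\le\sqrt{\pi/2}\ \max_{\|c\|\le1}\sum_j\sigma_j(c).\tag{9}$$

*Proof.* The block inequality gives $2\sigma_j(c)\le c^\top G_jc+a_j$. By dynamic programming, the least feasible $v_1$ is $\max_{p\in\mathcal P_r}p^\top a$. This proves the first claim.

The least feasible $\gamma$ is the maximum of $\sum_j\operatorname{tr}(ZG_j)$ over $Z\succeq0$ with $\operatorname{tr}Z=1$. The pair $(Z,p)$ ranges over a compact convex set, so the minimax theorem lets us minimize first. For each $j$, we then minimize
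$$\tfrac12\big(\operatorname{tr}(ZG_j)+p_ja_j\big)$$
over $G_j\succeq0$ and $a_j\ge0$ with $\sigma_j(c)^2\le a_jc^\top G_jc$ for all $c$. For $Z=XX^\top\succ0$, the infimum is $\sqrt{p_j}\,\pi_2(\sigma_j\circ X)$. The infimum is monotone in $Z$ and homogeneous of degree $1/2$, so positive definite $Z$ suffice. This proves (8).

For singletons, (7) gives $\pi_2(\sigma_j\circ X)\le\sqrt{\pi/2}\,\mathbb E\sigma_j(Xg)$. Sum over $j$ and use $\mathbb E\|Xg\|\le1$. ∎

**Remark 2.** Inequality (9) is the classical bound of [7], [8]. The worst error under bounded disturbances is $\max_{\|c\|\le1}\int_0^\infty\|h(t)^\top c\|\,dt$. Under $T$-periodic impulses, it is $\max_{\|c\|\le1,\,0\le s\le T}\sum_k\|h(s+kT)^\top c\|$. Truncation, gridding and (9) approximate both within $\sqrt{\pi/2}$, up to an additive tolerance, for every $\Omega$. The error caused by a bounded abstract input $u_2$ is of the first kind.

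To obtain the sharp constant under a dwell time, we first remove a few dominant directions, as in [12]. Let $\nu_k$ be the expected largest modulus of $k$ independent standard Gaussians. Recall that $\nu_k\sim\sqrt{2\ln k}$.

**Lemma 4.** *Let $\sigma$ be a seminorm, $\mu=\mathbb E\sigma(g)$, and $k\ge1$. There is an orthogonal projection $\Pi$ such that*
$$\pi_2(\sigma\circ(I-\Pi))\le\sqrt{\pi k/2}\,\mu$$
*and every matrix $F$ with at most $q$ rows and $\|Fx\|\le\sigma(x)$ for all $x$ satisfies*
$$\|F\Pi\|_F\le\kappa\mu,\qquad \kappa^2=\min\{q/\nu_k^2,\ 1+1/\nu_k^2\}.$$

*Proof.* Choose orthonormal vectors $x_1,\dots,x_{\min(k,m)}$ successively, each maximizing $\sigma$ among the unit vectors orthogonal to its predecessors. Let $\Pi$ project onto their orthogonal complement. Jensen's inequality and symmetry of the signs give
$$\mu\ge\mathbb E\sigma\Big(\sum_ig_ix_i\Big)\ge\mathbb E\max_i|g_i|\sigma(x_i).$$
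Hence $\sigma(x_1)\le\sqrt{\pi/2}\,\mu$. Since $\sigma((I-\Pi)x)\le\sigma(x_1)\|(I-\Pi)x\|$, the first claim follows.

If $m\le k$, then $\Pi=0$. Otherwise $\|F\Pi\|\le\sigma(x_k)\le\mu/\nu_k$. The rank bound gives $\|F\Pi\|_F^2\le q\mu^2/\nu_k^2$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\|F\Pi\|_F^2\le(\mathbb E\|F\Pi g\|)^2+\|F\Pi\|^2\le\mu^2(1+1/\nu_k^2).\qquad∎$$

### C. Attaining the Lower Bound

Rescale time so that $T=1$ and $\omega\le\Omega$. The response can grow exponentially in negative time, so we need a sampling theorem on a half-line.

**Lemma 5.** *Let $0<\eta\le1/6$ and $0<\Delta\le\pi(1-3\eta)/\Omega$, and let $d\ge1$ be an integer. Put $\phi(t)=h(t)^\top c$ and $\vartheta(x)=\min\{1,(\pi\eta x)^{-2}\}$. For $t\ge2d\Delta/\eta$,*
$$\|\phi(t)\|\le\Big(\sum_{j\ge1}\vartheta(t/\Delta-j)^2\|\phi(j\Delta)\|^2\Big)^{1/2}+\beta e^{-d}\|c\|,\tag{10}$$
$$\Delta\|\phi'(t)\|\le\sum_{j\ne0,\ t+j\Delta>0}\frac{\vartheta(j)}{|j|}\|\phi(t+j\Delta)\|+\pi\beta e^{-d}\|c\|.\tag{11}$$

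*Proof.* Assume $\|c\|=1$. By (2), $\|\phi(z)\|\le\beta e^{\Omega|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge0$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, let
$$\theta(x)=\operatorname{sinc}^2(\eta x)\operatorname{sinc}^d(\eta x/d).$$
Then $|\theta|\le\vartheta$ on the real line. Fix $s_0\in[\Delta/2,3\Delta/2)$ and put $x=(t-s_0)/\Delta$, so that $x+1/2\ge d/\eta$.

For noninteger $x$, integrate
$$\frac{\phi(s_0+\Delta z)\,\theta(x-z)}{(z-x)\sin\pi z}$$
around the rectangle $[-\frac12,l+\frac12]\times[-l,l]$, where $l$ is a large integer. On this contour, $|\sin\pi z|\ge e^{\pi|\operatorname{Im}z|}/3$ and $|z-x|\ge d/\eta$. Since $\Omega\Delta+3\pi\eta\le\pi$, the integrand has norm at most
$$3\beta\pi^{-d}(\pi\eta)^{-2}|z-x|^{-3}.$$
Three sides contribute nothing as $l\to\infty$. The left side contributes at most $\beta\pi^{-d}$, because the integral of $|z-x|^{-3}$ along it is at most $2/(x+1/2)^2$. The residue theorem yields
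$$\Big\|\phi(t)-\sum_{j\ge0}\phi(s_0+j\Delta)\,\theta(x-j)\operatorname{sinc}(x-j)\Big\|\le\beta e^{-d}|\sin\pi x|.\tag{12}$$
For integer $x$, both sides vanish.

Taking $s_0=\Delta$ and using $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(x-j)=1$ gives (10). For (11), choose $s_0$ so that $t$ is a grid point, and take right difference quotients in (12). The derivative of $\theta\cdot\operatorname{sinc}$ is zero at $0$ and equals $(-1)^j\theta(j)/j$ at integers $j\ne0$. Dominated convergence justifies the termwise limit. ∎

**Theorem 2.** *For all large $\Omega$ and all $q\in\{1,2,\dots,\infty\}$, the class $\mathcal I(\Omega,q)$ has a $\rho_+$-certifier with*
$$\rho_+=(1+o(1))\sqrt{\Omega/\pi}\ \min\Big\{1,\sqrt{\frac q{2\ln\Omega}}\Big\}.$$
*Its running time is polynomial in $\Omega$ as well as in the size.*

*Proof.* Let $H_1$ be the least positive integer with $e^{-\lambda H_1}/(1-e^{-\lambda})\le\delta$. Impulses of age at least $H_1$ contribute at most $\delta\beta$. Put
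$$r=\lceil\ln\Omega\rceil,\qquad d=\lceil\ln(rH_1/\delta)\rceil,\qquad H_0=\min\{H_1,\lceil7rd/\Omega\rceil\}.$$
We enumerate the ages below $H_0$, where sampling at the Nyquist rate need not be accurate. We apply (6) to the others.

*Step 1: recent impulses.* Fix a unit vector $c$, and let $b_k=\sup_{[k,k+1)}\|\phi\|$. Treating even and odd $k$ separately gives $\sum_kb_k\le2W$.

For $1\le k<H_0$, put $\Delta_k=\min\{1/\Omega,k/(12d)\}$. Apply (11) on $[k,k+1)$ with $\eta=1/6$, so that $\vartheta(j)\le4/j^2$. The point $t+j\Delta_k$ lies in a unit interval whose index is within $|j|$ of $k$. Therefore
$$\begin{aligned}
\sum_{1\le k<H_0}\Delta_k\sup_{[k,k+1)}\|\phi'\|
&\le2W\sum_{j\ne0}\frac{4(2|j|+1)}{|j|^3}+\pi H_0\beta e^{-d}\\
&\le72W+\delta\beta.
\end{aligned}$$

Place $n_k=\lceil\Omega/\Delta_k\rceil$ equally spaced points in $[k,k+1)$. Place $n_0=\lceil\Omega/\delta\rceil$ such points in $[0,1)$, where we use $\|\phi'\|\le\Omega\beta$. For every choice of one grid point $s_k$ per interval, evaluate (6) with the singleton families $\{h(s_k)\}$ and separation one. Let $U_0$ be the largest value. Lemma 3 gives
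$$\sum_{k<H_0}b_k\le U_0+72W/\Omega+2\delta\beta,\qquad U_0\le\sqrt{2\pi}\,W.\tag{13}$$

Since $n_k\le2\Omega^2(1+12d/k)$, the number of choices is at most
$$n_0(2\Omega^2)^{H_0-1}\binom{H_0+12d}{H_0}=n_0e^{O(d)}.$$
Here we used $H_0-1\le7rd/\Omega$. This number is polynomial in $\Omega$ and the size.

*Step 2: older impulses.* Let $I_j=[j/r,(j+1)/r)$ and $\mathcal F_j=h(\overline{I_j})$ for $j\ge0$. Let $U_1$ be the value of (6) for the families with $rH_0\le j<rH_1$ and separation $r$. Admissible ages occupy cells with $r$-separated indices. Lemma 3 and (13) imply
$$(1-72/\Omega)W\le U_0+U_1+3\delta\beta.\tag{14}$$

*Step 3: the value of $U_1$.* Fix $X$ and $p$ in (8), and put $\mu_j=\mathbb E\sigma_j(Xg)$ for all $j\ge0$. Points chosen in cells with $(r+1)$-separated indices are 1-separated. For every such index set $S$,
$$\sum_{j\in S}\mu_j\le W\,\mathbb E\|Xg\|\le W.$$
Any $r+1$ consecutive numbers $\sqrt{p_j}$ sum to at most $\sqrt r+1$. Thus $(\sqrt{p_j})_j\in(\sqrt r+1)\mathcal P_{r+1}$. It follows that
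$$\sum_j\sqrt{p_j}\,\mu_j\le(\sqrt r+1)W,\qquad \sum_{j\ge0}\mu_j\le(r+1)W.\tag{15}$$

Now take
$$\eta=1/r,\qquad \Delta=\pi(1-3\eta)/\Omega,\qquad \ell=1/(r\Delta),\qquad k=\lceil\Omega/r^5\rceil.$$
Inequality (10) applies on every cell used in $U_1$. Fix such a cell $I_j$, and obtain $\Pi$ and $\kappa$ from Lemma 4 applied to $\sigma_j\circ X$. For $s\in\{\Delta,2\Delta,\dots\}$, put
$$w_s=\sup_{t\in I_j}\vartheta((t-s)/\Delta)^2.$$
By (10) and subadditivity,
$$\pi_2(\sigma_j\circ X\Pi)\le\Big(\sum_sw_s\|h(s)^\top X\Pi\|_F^2\Big)^{1/2}+\beta e^{-d}.$$

At most $\ell+1$ samples lie in $I_j$. For each of them, $w_s\le1$ and Lemma 4 gives $\|h(s)^\top X\Pi\|_F\le\kappa\mu_j$.

For a sample in another cell $I_l$, inequality (7) gives
$$\|h(s)^\top X\Pi\|_F\le\|h(s)^\top X\|_F\le\sqrt{\pi/2}\,\mu_l.$$
The total weight in an adjacent cell is at most $\sum_{i\ge0}\vartheta(i)^2=O(r)$. In a cell at index distance $i\ge2$, it is at most
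$$(\ell+1)\big(\pi\eta(i-1)\ell\big)^{-4}=O(r/i^4),$$
because $\ell\ge r$. Adding back the directions removed by $\Pi$, we find
$$\pi_2(\sigma_j\circ X)\le\Big(\kappa\sqrt{\ell+1}+\sqrt{\pi k/2}\Big)\mu_j+O(\sqrt r)\sum_{l\ne j}\frac{\mu_l}{(j-l)^2}+\beta e^{-d}.$$

Multiply by $\sqrt{p_j}\le1$, sum, and use (15). By (8),
$$U_1\le\Big(\kappa\sqrt{\ell+1}\,(\sqrt r+1)+O\big(r\sqrt k+r^{3/2}\big)\Big)W+\delta\beta.\tag{16}$$
Our parameters satisfy
$$r\ell=(1+o(1))\Omega/\pi,\qquad \kappa=(1+o(1))\min\{1,\sqrt{q/(2\ln\Omega)}\}.$$
The remainder in (16) is $O(\sqrt\Omega/r^{3/2})=o(\kappa\sqrt\Omega)$. By (13), (14) and (16), the number
$$U=\frac{U_0+U_1+3\delta\beta}{1-72/\Omega}$$
satisfies $W\le U\le\rho_+W+O(\delta)\beta$.

*Step 4: finite precision.* By (8), moving each of $J$ families by $\varepsilon$ in Hausdorff distance changes the value of (6) by at most $J\varepsilon$. Since $\|h'\|\le\Omega\beta$, we may replace each family by polynomially many rational matrices, changing the value by at most $\delta\beta$. Taylor polynomials of degree $O(\Omega H_1+\ln(J/\delta))$ supply these matrices.

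The resulting programs have polynomial size. For $\beta>0$, their variables may be bounded by $O(J\beta)$, and $G_j=3\beta I$, $a_j=3\beta$ extends to a feasible point with slack of order $\beta$. The ellipsoid method therefore finds their values within $\delta\beta$ in polynomial time. The case $\beta=0$ is trivial. Add these errors to $U$, round upward, and run the whole procedure with $\delta$ divided by an absolute constant. ∎

Combining the two theorems identifies the threshold. Let $\rho^*(\Omega,q)$ be the infimum of the factors $\rho$ for which $\mathcal I(\Omega,q)$ has a $\rho$-certifier.

**Theorem 3.** *If* P ≠ NP, *then, as $\Omega\to\infty$,*
$$\rho^*(\Omega,\infty)\sim\sqrt{\frac\Omega\pi},\qquad \rho^*(\Omega,q)\sim\sqrt{\frac{q\,\Omega}{2\pi\ln\Omega}}\quad\text{for each fixed finite }q.$$
*The first formula also holds for the subclass $E=b_{\max}I$ of [2]. Without a bound on $\omega T$, no constant factor is achievable, even for $q=1$.*

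*Proof.* On the instances of Theorem 1, a $\rho_-$-certifier returns $U\le\rho_-W+\delta\beta\le\rho_-\epsilon$ for unsatisfiable formulas. It returns $U\ge W>\rho_-\epsilon$ for satisfiable ones. It would therefore decide satisfiability. Together with Theorem 2, this gives $\rho_-\le\rho^*\le\rho_+$. The two sides are asymptotically equal in both stated cases and tend to infinity. ∎

**Remark 3.** The obstruction also applies to certificates found by unlimited search. Fix any sound polynomial-time checker for claims that some interface achieves error at most $U$. Rational sum-of-squares identities are one possible certificate format. If every instance of Theorem 1 had a certificate of polynomial length for some $U\le\rho_-W+\delta\beta$, then unsatisfiable formulas would have short proofs. This would imply NP = coNP.

## IV. Example

A bank of oscillators shows where the square root comes from. Let $L$ be a power of two, let $T=2\pi$, and take
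$$A=\operatorname{diag}(\mathsf J,2\mathsf J,\dots,L\mathsf J)-\lambda I,\quad E=(1,0,\dots,1,0)^\top,\quad C=(\varsigma_1,0,\dots,\varsigma_L,0),$$
where $\varsigma_k=\pm1$. Then
$$h(t)=e^{-\lambda t}\sum_{k=1}^L\varsigma_k\cos kt.$$
For every choice of signs, $M=LI$ satisfies (2). It gives $\omega T=2\pi\sqrt{L^2+\lambda^2}$, and (4) becomes $W\le L/(1-e^{-2\pi\lambda})$.

If all signs are positive, the response has a spike in every period, and impulses timed to those spikes show that this bound is exact. For the Rudin–Shapiro signs [14], we have $|\sum_k\varsigma_ke^{ikt}|\le\sqrt{2L}$. The same bound is then too large by a factor of at least $\sqrt{L/2}$, which is of order $\sqrt{\omega T}$ for $\lambda\le1$.

With one output, a dynamic program on a time grid distinguishes the two cases. With any fixed number of outputs, one can repeat it over a net of directions $c$ in (3) and approximate $W$ to any tolerance. Theorem 1 uses many outputs to make it NP-hard to decide whether some direction sees spikes.

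## V. Conclusion

Bounded disturbances and impulses with a dwell time fit the same simulation framework, but they differ in how accurately their effects can be certified. The former admit a constant factor. For the latter, if P ≠ NP and dimensions are unrestricted, the best polynomial-time factor is asymptotic to $\sqrt{\omega T/\pi}$. Fixing the number of impulse channels gains a factor of order $\sqrt{\ln\omega T}$.

Our thresholds are asymptotic in $\omega T$, and their exact values at finite $\omega T$ remain open. Also, Theorem 1 covers every interface, while Theorem 2 analyzes a given linear one. We have not shown that efficient synthesis can come within the same factor of the best interface.

## References

[1] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[2] V. Kurtz, P. M. Wensing, and H. Lin, "Robust approximate simulation for hierarchical control of linear systems under disturbances," arXiv:2003.04136, 2020.

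[3] Z. Song et al., "Robust approximate simulation for hierarchical control of piecewise affine systems under bounded disturbances," arXiv:2203.02084, 2022.

[4] C. Briat, "Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints," arXiv:1304.1998, 2013.

[5] T. Holicki and C. W. Scherer, "IQC based analysis and estimator design for discrete-time systems affected by impulsive uncertainties," arXiv:2212.08837, 2022.

[6] X. Li and B. Zhou, "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[7] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, pp. 141–160, 1998.

[8] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[9] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, no. 15, pp. 1–24, 2017. Numbering follows arXiv:1412.4413.

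[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

[11] V. Bhattiprolu, E. Lee, and M. Tulsiani, "Separating the NP-hardness of the Grothendieck problem from the little-Grothendieck problem," in *Proc. ITCS*, 2022, pp. 22:1–22:17.

[12] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Natl. Acad. Sci. USA*, vol. 36, pp. 192–197, 1950.

[13] H. D. Helms and J. B. Thomas, "Truncation error of sampling-theorem expansions," *Proc. IRE*, vol. 50, pp. 179–184, 1962.

[14] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.
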